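# Short Proofs for Robust Capacity Planning in Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the capacity reservation model of Conejo, Hall, Long and Zhang, in which task durations have finite support and a partially known distribution. Their main theorem states that a column and constraint generation algorithm, run with a sufficiently large linearization constant, solves the model in finitely many steps. We prove this directly, without their three lemmas or their intermediate optimization problems. The only outside result used is linear programming duality. The proof also covers reservations that leave some scenario without a feasible schedule. In that case the constant may depend on how the solver breaks ties, and we show that this dependence is unavoidable in general. We also give a one-paragraph reduction for their strong *NP*-completeness theorem.

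*Key words:* project management, capacity reservation, column and constraint generation, finite convergence

## 1. Introduction

A company that expedites project tasks through subcontractors must often pay for capacity before it knows which tasks will be late. Conejo et al. (2021), whom we call CHLZ, model this decision as a two-stage distributionally robust problem. Their main result, Theorem 4, is that their Algorithm CCG finds an optimal reservation in finitely many steps. Their Theorem 2 shows that even the deterministic problem is strongly *NP*-complete. Our numbering of their results, and our comments on them, refer to the manuscript version.

Column and constraint generation is due to Zeng and Zhao (2013), and is related to the exchange method of Blankenship and Falk (1976). The principle that it terminates because no scenario is generated twice belongs to that literature. Tsang et al. (2022) analyze an inexact version under relatively complete recourse, and apply it to distributionally robust models by reformulating them as robust ones. Ayoub and Poss (2016) and Bertsimas and Shtern (2018) allow infeasible recourse, using subproblems designed to detect it. Recent generation methods for distributionally robust problems include those of Qi and Yang (2026) and Tian and Zeng (2026). Here we retain the subproblems of CHLZ.

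The closest proof is that of CHLZ themselves. They convert the model into an exponentially large mixed integer program, express feasibility for that program through a bilinear program, and convert the bilinear program into a second mixed integer program. We keep their two uses of duality, one for distributions and one for schedules, but dispense with this chain of equivalent problems. The algorithm reacts only to the *sign* of its test objective. It therefore suffices to bound that objective at stored scenarios, and to exhibit one positive point whenever the current solution is infeasible.

For hardness, CHLZ rely on the theorem of De et al. (1997) about the discrete time-cost tradeoff problem. Reductions from vertex cover to that problem are known (Grigoriev and Woeginger 2004; see also Deĭneko and Woeginger 2001). We borrow from that work the idea of shrinking the tasks of a cover within their time windows. Fast tracking lets us do this without auxiliary tasks for vertices or edges.

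This note makes three contributions.

1. We give a direct proof of the main theorem of CHLZ, for a sufficiently large linearization constant. Their mixed integer reformulation follows as a by-product.
2. We make the choice of that constant precise. This includes instances with infeasible recourse, where the last equivalence in their chain can fail.
3. We prove their hardness theorem with a project network that is just the given graph plus a start task.

Section 2 recalls the model, and Section 3 states the algorithm and the main theorem. Section 4 compares the proofs, and Section 5 concludes. The proofs follow the references.

## 2. Model

Section 2.1 describes the costs and the deterministic problem. Section 2.2 adds uncertainty and the risk criterion. We write $[N]=\{1,\dots,N\}$.

### 2.1. Problem description

A project has tasks $[N]$, durations $z_n$, and precedence relations $i\to j$. A *reservation* is a binary vector $\boldsymbol s=(\boldsymbol x,\boldsymbol y)$ with cost $\boldsymbol u^T\boldsymbol s$. The vector $\boldsymbol x$ selects packages of general capacity, whose sizes form the vector $\boldsymbol\kappa$. Setting $y_n=1$ reserves customized capacity for task $n$.

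A *schedule* consists of completion times $c_n$, fast tracking overlaps $w^F_{ij}$, crashing amounts $w^C_{qn}$ for $q\in[Q_n]$, and makespan segments $v_q$. All of these are nonnegative. With $W_n=\sum_q w^C_{qn}$, they satisfy

$$
\begin{aligned}
&c_j-c_i+w^F_{ij}+W_j\ge z_j\quad(i\to j), \qquad c_n\le \textstyle\sum_q v_q,\\
&\textstyle\sum_n\theta_nW_n\le\boldsymbol\kappa^T\boldsymbol x,\qquad W_n\le e_{Q_nn}\,y_n\quad(\eta_n\ne0),\\
&w^F_{ij}\le\gamma_{ij},\qquad w^C_{qn}\le e_{qn},\qquad v_q\le l_q .
\end{aligned}\tag{1}
$$

Here $\theta_n$ is the usage rate of general capacity, $\eta_n$ indicates a need for customized capacity, and $\gamma_{ij},e_{qn},l_q$ are given limits. Overlaps, crashing amounts and makespan segments have nonnegative unit costs.

**Theorem 1** (CHLZ, Theorem 2). *For known durations, deciding whether some reservation and schedule have total cost at most $C$ is strongly NP-complete. This holds even if all numerical data other than $C$ lie in $\{0,1,2\}$.*

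### 2.2. Uncertainty and risk

Durations are affine functions of a scenario $\boldsymbol\delta$ in the finite set $\mathcal Q=\prod_{k=1}^K\{\delta_{k1},\dots,\delta_{kL_k}\}$. Collect all schedule variables in $\boldsymbol w$, and their unit costs in $\boldsymbol g\ge\boldsymbol 0$. Then (1) takes the form

$$
\mathcal S(\boldsymbol s,\boldsymbol\delta)=\{\boldsymbol w\ge\boldsymbol 0:\boldsymbol A\boldsymbol w\ge\boldsymbol r(\boldsymbol s,\boldsymbol\delta)\},\qquad
\boldsymbol r(\boldsymbol s,\boldsymbol\delta)=\boldsymbol r^0(\boldsymbol s)+\sum_k\delta_k\boldsymbol r^k,
$$

where $\boldsymbol r^0$ is affine. Let $f(\boldsymbol s,\boldsymbol\delta)$ be the minimum of $\boldsymbol g^T\boldsymbol w$ over this set, with $f=+\infty$ if the set is empty. We say that recourse is *relatively complete* if $f$ is finite for every allowed reservation and every scenario.

The information set $\mathcal P$ consists of the distributions $\mathbb P$ on $\mathcal Q$ with $\mathbb E_{\mathbb P}[\boldsymbol\chi(\tilde{\boldsymbol\delta})]\le\boldsymbol\sigma$. As in the main theorem of CHLZ, each coordinate of $\boldsymbol\chi$ has one of two types. An *individual* coordinate is an arbitrary function $\psi_j(\delta_{k(j)})$ of one factor. A *joint* coordinate is a maximum of finitely many affine functions $\chi_{ji}(\boldsymbol\delta)$.

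Risk is measured against a target $\tau$, using a disutility $\max_{m\in[M]}\{a_mt+b_m\}$ with $0\le a_1\le\dots\le a_M$ and $a_M>0$. For given $(\boldsymbol s,\alpha)$, put

$$
U_m(t)=a_m(\boldsymbol u^T\boldsymbol s+t-\tau)+b_m\alpha,\qquad U(t)=\max_{m\in[M]}U_m(t).
$$

We suppress $(\boldsymbol s,\alpha)$ in this notation. The function $U$ is continuous, nondecreasing and unbounded above, and we set $U(+\infty)=+\infty$.

Given $\epsilon>0$ and a linearly constrained set $\Lambda$ of allowed reservations, the *overall problem*, numbered (18) by CHLZ, is

$$
\begin{aligned}
\min\ \ &\alpha\\
\text{s.t.}\ \ &\mathbb E_{\mathbb P}\big[U(f(\boldsymbol s,\tilde{\boldsymbol\delta}))\big]\le0,&&\mathbb P\in\mathcal P,\\
&f(\boldsymbol s,\boldsymbol\delta)<\infty,&&\boldsymbol\delta\in\mathcal Q,\\
&\alpha\ge\epsilon,\quad\boldsymbol s\in\Lambda.
\end{aligned}\tag{2}
$$

The finiteness condition says that the cost is defined in every scenario. It is implicit in their problem (18) and explicit in their constraint (24).

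**Remark 1.** The minimum underperformance riskiness index $\alpha^*$ is the infimum obtained by replacing $\alpha\ge\epsilon$ with $\alpha>0$. CHLZ normalize the disutility to vanish at zero, so every $b_m\le0$. Increasing $\alpha$ therefore preserves feasibility, and the value of (2) is $\max\{\alpha^*,\epsilon\}$. This gives their Proposition 1.

## 3. Solution Procedure

The algorithm stores a list $D$ of scenarios. Its relaxed problem $\mathrm R(D)$ has variables $\boldsymbol s,\alpha,\tau_0,\boldsymbol\lambda$ and one schedule for each stored scenario:

$$
\begin{aligned}
\min\ \ &\alpha\\
\text{s.t.}\ \ &U_m(\boldsymbol g^T\boldsymbol w^{\boldsymbol\delta})\le\tau_0+\boldsymbol\lambda^T\boldsymbol\chi(\boldsymbol\delta),\quad
\boldsymbol w^{\boldsymbol\delta}\in\mathcal S(\boldsymbol s,\boldsymbol\delta),\quad\boldsymbol\delta\in D,\ m\in[M],\\
&\tau_0+\boldsymbol\lambda^T\boldsymbol\sigma\le0,\quad\boldsymbol\lambda\ge\boldsymbol 0,\quad\alpha\ge\epsilon,\quad\boldsymbol s\in\Lambda.
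\end{aligned}\tag{3}
$$

For each of the finitely many reservations, this is a linear program whose objective is bounded below. Hence $\mathrm R(D)$ has an optimal solution whenever it is feasible. A *selection rule* assigns one such solution to each list with a feasible relaxed problem. Any deterministic exact solver defines a selection rule.

Let $P=\{\boldsymbol p\ge\boldsymbol 0:\boldsymbol A^T\boldsymbol p\le\boldsymbol g\}$, which contains $\boldsymbol 0$, and let $H\ge0$ be the linearization constant. Given a solution of (3), the test problem $\mathrm T_m$ has variables $\boldsymbol p,\boldsymbol\phi,\boldsymbol\delta,\boldsymbol\zeta,\boldsymbol\Omega$:

$$
\begin{aligned}
\max\ \ &U_m\Big(\boldsymbol p^T\boldsymbol r^0(\boldsymbol s)+\sum_{k,l}\zeta_{kl}\Big)-\tau_0-\boldsymbol\lambda^T\boldsymbol\Omega\\
\text{s.t.}\ \ &\boldsymbol p\in P,\quad\phi_{kl}\in\{0,1\},\quad\textstyle\sum_l\phi_{kl}=1,\quad\delta_k=\sum_l\delta_{kl}\phi_{kl},\\
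&\zeta_{kl}\le\delta_{kl}\,\boldsymbol p^T\boldsymbol r^k+H(1-\phi_{kl}),\quad\zeta_{kl}\le H\phi_{kl},\\
&\Omega_j=\textstyle\sum_l\psi_j(\delta_{k(j)l})\,\phi_{k(j)l}\quad(j\text{ individual}),\\
&\Omega_j\ge\chi_{ji}(\boldsymbol\delta)\quad(j\text{ joint, all }i).
\end{aligned}\tag{4}
$$

This is the mixed integer program (32) of CHLZ, with their stopping threshold subtracted from the objective.

**Algorithm CCG**

1. Let $D$ contain the single scenario $(\delta_{11},\dots,\delta_{K1})$.
2. Solve $\mathrm R(D)$. If it is infeasible, report infeasibility and stop.
3. For $m=1,\dots,M$ in turn: if $\mathrm T_m$ has a feasible point with positive objective value, append the scenario $\boldsymbol\delta$ of such a point to $D$ and return to Step 2.
4. Output $(\boldsymbol s,\alpha)$ and stop.

CHLZ use a maximizer in Step 3. We allow any point with positive value, which includes their choice and also covers an unbounded test problem.

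**Theorem 2** (main theorem; CHLZ, Theorem 4). *For every instance and selection rule, there is a constant $H_0$ with the following property. If $H\ge H_0$, then Algorithm CCG stops after at most $|\mathcal Q|$ executions of Step 2. It outputs an optimal solution of (2) if that problem is feasible, and reports infeasibility otherwise. Under relatively complete recourse, $H_0$ can be chosen independently of the selection rule.*

## 4. Comparison with Earlier Proofs

The proof in EC.2 has three short parts. Weak duality shows that no scenario repeats. One vector of multipliers shows that (3) is a relaxation. One dual vector shows that an infeasible solution fails the test. We never compute the worst-case expectation, introduce the bilinear program, or determine the optimal value of (4).

The last omission matters, because Lemma 3 of CHLZ identifies that value with the value of the bilinear program. In our notation, the latter is

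$$
\sup_{\boldsymbol p\in P,\ \boldsymbol\delta\in\mathcal Q}\ \Big\{U_m\big(\boldsymbol p^T\boldsymbol r(\boldsymbol s,\boldsymbol\delta)\big)-\tau_0-\boldsymbol\lambda^T\boldsymbol\chi(\boldsymbol\delta)\Big\}.\tag{5}
$$

The makespan limits in (1) can make the two values differ for every $H$.

**Example 1.** A start task precedes one task of duration $\delta\in\{0,2\}$, with $\delta_{11}=0$. The makespan is limited to 1, and there is no fast tracking. The task can be fully crashed if its customized capacity is reserved, and cannot be crashed otherwise. All costs are zero, $U(t)=U_1(t)=t$, $\chi(\delta)=\delta$ and $\sigma=0$.

For $D=(0)$, reserving nothing is optimal in (3), with $\alpha=\epsilon$, $\tau_0=0$ and any $\lambda\ge0$. Scenario 2 then has no schedule, so (5) is $+\infty$ by duality. However, every feasible point of (4) has $\boldsymbol p^T\boldsymbol r^0(\boldsymbol s)\le f(\boldsymbol s,0)=0$ and $\sum_l\zeta_{1l}\le H$. Its objective value is at most $H-2\lambda$ if $\delta=2$, and at most 0 if $\delta=0$. Thus (4) has a finite value for every $H$.

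Moreover, for any given $H$, a solver that returns $\lambda=H$ makes the algorithm stop with an infeasible reservation. Hence the dependence of $H_0$ on the selection rule cannot be removed in general.

**Remark 2.** The proof also gives Theorem 3 of CHLZ, which says that $\mathrm R(\mathcal Q)$ is equivalent to (2). Part (b) of EC.2 is one direction. Conversely, every feasible solution of $\mathrm R(\mathcal Q)$ satisfies inequality (6) below, because $U$ is nondecreasing. The beginning of part (c) then shows that it is feasible for (2).

**Remark 3.** Our proof of Theorem 1 replaces two successive reductions, that of De et al. (1997) and that of CHLZ, by one. It uses fast tracking, as the theorem permits. The earlier route also shows hardness when fast tracking is forbidden.

## 5. Concluding Remarks

The correctness of Algorithm CCG does not require its test problem to measure the largest constraint violation. The test must only avoid stored scenarios, which it does for every $H$, and detect an infeasible solution, which it does for large $H$. Our bound of $|\mathcal Q|$ iterations is exponential in the number of factors. It does not explain the much smaller iteration counts that CHLZ observe, and such an explanation would be useful.

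## Proofs of Statements

### EC.1. Proof of Theorem 1.

*Proof.* The problem is in *NP*, since fixing the reservation leaves a linear program. We reduce from the *NP*-complete problem Vertex Cover (Garey and Johnson 1979): given a graph with vertex set $V=\{2,\dots,N\}$ and an integer $C\le N$, is there a set of at most $C$ vertices that meets every edge?

Task 1 is a start task of duration zero, which precedes all others with no overlap. Each vertex is a task of duration 2. It can be crashed by up to 2 if its customized capacity is reserved, at cost 1. Each edge $\{i,j\}$ with $i<j$ gives a relation $i\to j$ with $\gamma_{ij}=1$. The makespan is limited to 2, no general capacity is needed, and all other costs are zero. If neither end of an edge $i\to j$ is reserved, then $c_i\ge2$ and $c_j\ge c_i+2-1\ge3$, so no schedule exists. Conversely, suppose that the reserved vertices form a cover. Set $c_1=0$, use every overlap fully, and let $(c_n,W_n)$ be $(1,2)$ for reserved vertices and $(2,0)$ for the others. The relations $1\to n$ and the makespan limit hold. An edge $i\to j$ requires $c_j+W_j-c_i\ge1$. This holds if $j$ is reserved, since then $c_j+W_j=3$, and also if $i$ is reserved, since then $c_i=1$.

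The minimum total cost therefore equals the minimum size of a vertex cover. All numbers other than $C\le N$ lie in $\{0,1,2\}$. Q.E.D.

### EC.2. Proof of Theorem 2.

We use linear programming duality in the following form (Schrijver 1986, Chapter 7). If the set on the left is nonempty, then

$$
\sup\{\boldsymbol p^T\boldsymbol r:\boldsymbol p\ge\boldsymbol 0,\ \boldsymbol A^T\boldsymbol p\le\boldsymbol g\}
=\inf\{\boldsymbol g^T\boldsymbol w:\boldsymbol w\ge\boldsymbol 0,\ \boldsymbol A\boldsymbol w\ge\boldsymbol r\},
$$

where $\inf\emptyset=+\infty$. Both sides are attained when they are finite.

*Proof.* **(a) No scenario is added twice.** Every feasible point of (4) satisfies $\boldsymbol\Omega\ge\boldsymbol\chi(\boldsymbol\delta)$. It also satisfies $\zeta_{kl}\le\phi_{kl}\delta_{kl}\,\boldsymbol p^T\boldsymbol r^k$, because $\phi_{kl}$ is 0 or 1. If its scenario $\boldsymbol\delta$ lies in $D$, then

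$$
\boldsymbol p^T\boldsymbol r^0(\boldsymbol s)+\sum_{k,l}\zeta_{kl}
\ \le\ \boldsymbol p^T\boldsymbol r(\boldsymbol s,\boldsymbol\delta)
\ \le\ \boldsymbol p^T\boldsymbol A\boldsymbol w^{\boldsymbol\delta}
\ \le\ \boldsymbol g^T\boldsymbol w^{\boldsymbol\delta}.
$$

Since $U_m$ is nondecreasing and $\boldsymbol\lambda\ge\boldsymbol 0$, the first constraint of (3) makes the objective value nonpositive. So Step 3 adds only new scenarios, and Step 2 is executed at most $|\mathcal Q|$ times, whatever the value of $H$.

**(b) Every feasible solution of (2) extends to one of $\mathrm R(D)$.** Let $(\boldsymbol s,\alpha)$ be feasible for (2). Each nonzero point of the cone

$$
\Big\{\boldsymbol\pi\ge\boldsymbol 0:\ \sum_{\boldsymbol\delta\in\mathcal Q}\pi_{\boldsymbol\delta}\big(\boldsymbol\chi(\boldsymbol\delta)-\boldsymbol\sigma\big)\le\boldsymbol 0\Big\}
$$

is a positive multiple of a distribution in $\mathcal P$. Thus the maximum of $\sum_{\boldsymbol\delta}\pi_{\boldsymbol\delta}\,U(f(\boldsymbol s,\boldsymbol\delta))$ over the cone is zero. By duality, there is $\boldsymbol\lambda\ge\boldsymbol 0$ such that, with $\tau_0=-\boldsymbol\lambda^T\boldsymbol\sigma$,

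$$
U(f(\boldsymbol s,\boldsymbol\delta))\le\tau_0+\boldsymbol\lambda^T\boldsymbol\chi(\boldsymbol\delta)\qquad\text{for all }\boldsymbol\delta\in\mathcal Q.\tag{6}
$$

Taking each $\boldsymbol w^{\boldsymbol\delta}$ to be a cheapest schedule now satisfies (3).

**(c) For large $H$, an infeasible solution is never output.** Consider the selected solution of $\mathrm R(D)$. If it satisfies (6), then $f(\boldsymbol s,\cdot)$ is finite, and every $\mathbb P\in\mathcal P$ gives

$$
\mathbb E_{\mathbb P}\big[U(f(\boldsymbol s,\tilde{\boldsymbol\delta}))\big]\le\tau_0+\boldsymbol\lambda^T\boldsymbol\sigma\le0.
$$

So $(\boldsymbol s,\alpha)$ is feasible for (2).

Otherwise, (6) fails at some $\boldsymbol\delta$. By duality, $f(\boldsymbol s,\boldsymbol\delta)=\sup_{\boldsymbol p\in P}\boldsymbol p^T\boldsymbol r(\boldsymbol s,\boldsymbol\delta)$, whether or not this value is finite. Since $U$ is continuous and tends to $+\infty$, there are $\boldsymbol p\in P$ and $m\in[M]$ with

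$$
U_m\big(\boldsymbol p^T\boldsymbol r(\boldsymbol s,\boldsymbol\delta)\big)>\tau_0+\boldsymbol\lambda^T\boldsymbol\chi(\boldsymbol\delta).
$$

Let $\boldsymbol\phi$ encode $\boldsymbol\delta$, and put $\boldsymbol\Omega=\boldsymbol\chi(\boldsymbol\delta)$ and $\zeta_{kl}=\phi_{kl}\delta_{kl}\,\boldsymbol p^T\boldsymbol r^k$. This point has positive objective value in $\mathrm T_m$, and it is feasible as soon as

$$
H\ge\max_{k,l}\big|\delta_{kl}\,\boldsymbol p^T\boldsymbol r^k\big|.\tag{7}
$$

For such $H$, the algorithm does not proceed from this solution to Step 4.

There are finitely many lists of distinct scenarios, and their selected solutions do not involve $H$. Fix one $\boldsymbol p$ as above for each list whose selected solution violates (6). Let $H_0$ be the largest of the bounds (7), or zero if there are none. Under relatively complete recourse, we can instead fix one maximizer of $\boldsymbol p^T\boldsymbol r(\boldsymbol s,\boldsymbol\delta)$ over $P$ for each of the finitely many pairs $(\boldsymbol s,\boldsymbol\delta)\in\Lambda\times\mathcal Q$. The resulting $H_0$ serves every selection rule.

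Now let $H\ge H_0$. By (a), the algorithm stops. If it stops in Step 2, then (2) is infeasible by (b). If it stops in Step 4, then its output is feasible for (2) by (c), and optimal by (b). Q.E.D.
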